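# A Short Proof of the Variance Threshold for Averaged Sigmoidal Hebb Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the threshold theorem of Peper and Noda for the averaged Hebb rule with a smooth, sublinear sigmoid and linear weight decay. The input is assumed to have mean zero, finite variance, and a density. The weight vector is always bounded. If the largest input variance does not exceed the decay constant divided by the sigmoid's maximal slope, the weight vector converges to zero, and zero is stable. Otherwise zero is unstable, and for almost every initial value the weight vector has a nonzero stationary point as a limit point. The proof rests on one identity for the chords of the sigmoid and on the usual energy function.

## 1 Introduction

Under Hebb learning a synapse grows when the neurons at its two ends are active together, so some mechanism must keep the weights finite. The classical ones fix the sum of the weights [13], fix the sum of their squares [10], or confine each weight to an interval [8]; see [9] for a comparison. Peper and Noda [11] rely instead on a sigmoidal output $S$ and a linear decay, in a rule close to one of Amari [1]:

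$$\dot{\mathbf w}=\mathbf x\,S(\mathbf x^T\mathbf w-h)-c\,\mathbf w. \tag{1}$$

Here $\mathbf x$ is a random input, $\mathbf w$ is the weight vector, and $h$ and $c>0$ are constants.

Their main result (Corollary 1 and the boundedness statement in section 3 of [11]) concerns the average of (1) over the input. Let $\lambda_1$ be the largest eigenvalue of the input covariance matrix, and let $s=S'(-h)$ be the maximal slope of $S$. The weights are bounded. If $s\lambda_1\le c$, they converge to $\mathbf 0$, which is stable. If $s\lambda_1>c$, then $\mathbf 0$ is unstable and other stationary points exist.

The argument in [11], the only one for this theorem known to us, has four parts:

1. a count of the fixed points of a scalar function for each direction, with details deferred to [12], which we have not seen;
2. a transfer of these fixed points to the vector equation;
3. a comparison of radial and tangential motion, for boundedness;
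4. a Hessian test, with a separate argument for $s\lambda_1=c$.

The second part is not valid as stated (see section 5).

This paper proves the whole theorem, under the assumptions of [11], without these four steps. We write differences of $S$ as slopes of chords. Chords from the steepest point are flatter than $s$, which settles the case $s\lambda_1\le c$. Long chords from that point are nearly flat, which gives boundedness. Short ones have slope close to $s$, which gives instability when $s\lambda_1>c$. The last argument also shows that almost no initial weight vector is then driven to zero.

The ingredients have earlier sources. The energy function is that of [1, 11]. For $S=\tanh$ and binary input, the stationarity condition is the mean-field equation of the Hopfield model [2], where bounding chords by the maximal slope is the standard way to exclude nonzero solutions (see [4, section 3]). The use of an indefinite quadratic form to prove instability goes back to Lyapunov and Chetaev [3]. Comparing two trajectories whose starting points differ along the most unstable direction is the idea of Jin et al. [6, section 5.2]. Our contribution is to combine these into a short and complete proof.

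Section 2 lists the assumptions. Sections 3 and 4 contain the proof. Section 5 treats Gaussian input and infinitely steep sigmoids, and section 6 is a discussion.

## 2 The Neuron and its Input

The input $\mathbf x\in\mathbb R^n$ has a density, mean $\mathbf 0$, and $E\|\mathbf x\|^2<\infty$. Its covariance matrix $\Sigma=E[\mathbf x\mathbf x^T]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. Because of the density, $\mathbf x^T\mathbf w\ne0$ almost surely for each $\mathbf w\ne\mathbf 0$. In particular $\lambda_1>0$.

The conditions on $S:\mathbb R\to\mathbb R$ are those of [11]:

C1. $S$ is continuously differentiable.

C2. $S(z)/z\to0$ as $|z|\to\infty$.

C3. $S$ is nondecreasing.

C4. $S'(z)<s:=S'(-h)$ for all $z\ne-h$.

As in [11], we study the averaged rule

$$\dot{\mathbf w}=\mathbf F(\mathbf w),\qquad \mathbf F(\mathbf w)=E\big[\mathbf x\,S(\mathbf x^T\mathbf w-h)\big]-c\,\mathbf w. \tag{2}$$

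A *stationary point* is a zero of $\mathbf F$. Since $E\mathbf x=\mathbf 0$, the origin is one. A *limit point* of a solution is a limit of $\mathbf w(t_k)$ with $t_k\to\infty$. Stability is meant in the sense of Lyapunov.

## 3 Stationary Points and Boundedness of the Weights

Define the chord slope

$$q(a,b)=\int_0^1S'\big(b-h+\tau(a-b)\big)\,d\tau,\qquad\text{so that}\qquad S(a-h)-S(b-h)=q(a,b)(a-b).$$

By C1, C3 and C4, $q$ is continuous, $0\le q\le s=q(0,0)$, and $q(a,0)<s$ for $a\ne0$. By C2, $q(a,0)\to0$ as $|a|\to\infty$.

Substituting into (2) gives the identity on which the proof rests:

$$\mathbf F(\mathbf w)-\mathbf F(\mathbf v)=\big(M(\mathbf w,\mathbf v)-cI\big)(\mathbf w-\mathbf v),\qquad M(\mathbf w,\mathbf v)=E\big[q(\mathbf x^T\mathbf w,\mathbf x^T\mathbf v)\,\mathbf x\mathbf x^T\big]. \tag{3}$$

Since $0\preceq M\preceq s\Sigma$, the field $\mathbf F$ is globally Lipschitz. Solutions of (2) therefore exist uniquely for all times, and the flow maps are Lipschitz. Taking $\mathbf v=\mathbf 0$ in (3) gives

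$$\mathbf w^T\mathbf F(\mathbf w)=E\big[q(\mathbf x^T\mathbf w,0)\,(\mathbf x^T\mathbf w)^2\big]-c\|\mathbf w\|^2. \tag{4}$$

The energy function is

$$J(\mathbf w)=\tfrac12c\|\mathbf w\|^2-E\big[T(\mathbf x^T\mathbf w-h)\big],\qquad T(z)=\int_{-h}^zS(v)\,dv.$$

As $S$ grows at most linearly and $E\|\mathbf x\|^2<\infty$, we may differentiate under the expectation, and $\nabla J=-\mathbf F$.

**Lemma 1.** *Every solution of (2) is bounded for $t\ge0$, and each of its limit points is stationary.*

*Proof.* Since $q(a,0)\to0$ as $|a|\to\infty$, there is a constant $K$ such that $q(a,0)\,a^2\le \frac{c}{2\lambda_1}a^2+K$ for all $a$. Using $E[(\mathbf x^T\mathbf w)^2]\le\lambda_1\|\mathbf w\|^2$ in (4), we get

$$\frac{d}{dt}\|\mathbf w\|^2\le2K-c\|\mathbf w\|^2.$$

Hence $\|\mathbf w(t)\|^2\le\max(\|\mathbf w(0)\|^2,\,2K/c)$.

Along the solution, $J$ is bounded and $\dot J=-\|\mathbf F\|^2$, so $\int_0^\infty\|\mathbf F(\mathbf w(t))\|^2dt<\infty$. The integrand is uniformly continuous, because $\mathbf w(t)$ moves with bounded speed in a compact set on which $\mathbf F$ is continuous. It therefore tends to $0$, and $\mathbf F$ vanishes at every limit point. □

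## 4 Stability of the Zero Weight Vector

**Theorem 1.** *Under the assumptions of section 2, all solutions of (2) are bounded for $t\ge 0$, and the following hold.*

1. *If $\lambda_1\le c/s$, then $\mathbf 0$ is the only stationary point, it is stable, and every solution converges to it.*
2. *If $\lambda_1>c/s$, then $\mathbf 0$ is unstable and nonzero stationary points exist. Moreover, for Lebesgue-almost every $\mathbf w(0)$ the solution has such a point as a limit point.*

*Proof.* Boundedness is in Lemma 1.

*Part 1.* For $\mathbf w\ne\mathbf 0$ we have $q(\mathbf x^T\mathbf w,0)<s$ almost surely, so (4) gives

$$\mathbf w^T\mathbf F(\mathbf w)<(s\lambda_1-c)\|\mathbf w\|^2\le0.$$

Thus no $\mathbf w\neq\mathbf 0$ is stationary. Also $\|\mathbf w(t)\|$ never increases, so $\mathbf 0$ is stable. By Lemma 1, the only limit point of any solution is $\mathbf 0$.

*Part 2.* The matrix $L=s\Sigma-cI$ has eigenvalues $\ell_i=s\lambda_i-c$, with $\ell_1>0$. Let $\delta$ be the least positive one, and let $P$ be the orthogonal projection onto the span of the $\mathbf u_i$ with $\ell_i>0$. Then $R=2P-I$ is a reflection, and

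$$\mathbf d^TRL\,\mathbf d=\sum_i|\ell_i|(\mathbf u_i^T\mathbf d)^2\ge\delta\|P\mathbf d\|^2\qquad\text{for all }\mathbf d.$$

By dominated convergence, $M(\mathbf w,\mathbf v)\to s\Sigma$ as $\mathbf w,\mathbf v\to\mathbf 0$. Choose a closed ball $B$ of positive radius about $\mathbf 0$ such that $\|M(\mathbf w,\mathbf v)-s\Sigma\|\le\delta/2$ in operator norm for $\mathbf w,\mathbf v\in B$. Let $N$ be the closed set of initial values whose solutions stay in $B$ for all $t\ge0$.

Take two solutions starting in $N$, with difference $\mathbf d(t)$, and put $V=\mathbf d^TR\,\mathbf d=2\|P\mathbf d\|^2-\|\mathbf d\|^2$. By (3),

$$\dot V=2\,\mathbf d^TRL\,\mathbf d+2\,\mathbf d^TR\,(M-s\Sigma)\,\mathbf d\;\ge\;2\delta\|P\mathbf d\|^2-\delta\|\mathbf d\|^2=\delta V. \tag{5}$$

So $V(t)\ge e^{\delta t}V(0)$, and since $V$ is bounded, $V(0)\le0$. But $\mathbf d(0)=\alpha\mathbf u_1$ gives $V(0)=\alpha^2$. Hence *$N$ meets each line parallel to $\mathbf u_1$ in at most one point.*

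As $\mathbf 0\in N$, no point $\alpha\mathbf u_1$ with $\alpha\ne0$ lies in $N$, however small $\alpha$ is. This is the instability of $\mathbf 0$.

By Fubini's theorem, $N$ is a null set. So are its images under the Lipschitz flow maps for the times $-1,-2,\dots$. If $\mathbf w(0)$ lies in none of these images, then $\mathbf w(k)\notin N$ for every integer $k\ge1$, so the solution is outside $B$ at arbitrarily late times. By Lemma 1 it has a nonzero limit point, and that point is stationary. □

This completes the proof of the theorem of [11]. For the usual sigmoids, such as $\tanh$, the slope falls off monotonically on both sides of its maximum, and slightly more is true.

**Corollary 1.** *Suppose in addition that $S'$ is nondecreasing on $(-\infty,-h]$ and nonincreasing on $[-h,\infty)$. If $\lambda_1>c/s$, then for almost every $\mathbf w(0)$ all limit points of the solution are nonzero stationary points.*

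*Proof.* Let $\hat{\mathbf w}$ be a nonzero stationary limit point, as given by Theorem 1, and put $a=\mathbf x^T\hat{\mathbf w}$. By (4), $c\|\hat{\mathbf w}\|^2=E[q(a,0)a^2]$. Using (4) again, and $J(\mathbf 0)=0$,

$$J(\hat{\mathbf w})=-\int_0^1\hat{\mathbf w}^T\mathbf F(\tau\hat{\mathbf w})\,d\tau=-E\Big[a^2\int_0^1\tau\,\big(q(\tau a,0)-q(a,0)\big)\,d\tau\Big].$$

For $a\ne0$, the difference $q(\tau a,0)-q(a,0)$ is nonnegative by the added assumption, and positive for small $\tau$. So $J(\hat{\mathbf w})<0$. As $J(\mathbf w(t))$ decreases to $J(\hat{\mathbf w})$, the origin is not a limit point. □

## 5 Examples

**Gaussian input.** It is asserted in [11] that every unit vector $\mathbf u$ with $s\,\mathbf u^T\Sigma\mathbf u>c$ has a nonzero stationary multiple. The scalar equation solved there, however, makes only the component of $\mathbf F$ along $\mathbf u$ vanish. For Gaussian $\mathbf x$, integration by parts gives

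$$\mathbf F(\mathbf w)=E\big[S'(\mathbf x^T\mathbf w-h)\big]\,\Sigma\mathbf w-c\,\mathbf w.$$

A nonzero stationary point is thus an eigenvector of $\Sigma$ with eigenvalue greater than $c/s$. One simulation in [11] has $c=1$, $s=0.3$, $\lambda_1=4$ and $\lambda_2=2.25$. There an open set of directions satisfies $s\,\mathbf u^T\Sigma\mathbf u>c$, yet only $\pm\mathbf u_1$ carry nonzero stationary points.

**Infinitely steep sigmoids.** Peper and Noda also admit the step function and $\operatorname{sign}(z)|z|^{1/2}$, which violate C1. For these the threshold is zero, and (4) suffices.

**Proposition 1.** *Let the input be as in section 2. Let $S$ satisfy C2 and C3 and be continuous except possibly at $-h$. Suppose that $q(a,0):=(S(a-h)-S(-h))/a\to\infty$ as $a\to0$. Then $\mathbf 0$ is unstable, every solution with $\mathbf w(0)\ne\mathbf 0$ is bounded, and all its limit points are nonzero stationary points.*

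For a step at $-h$, take $S(-h)$ midway between the two levels. This choice does not affect $\mathbf F$.

*Proof.* By C2 and C3, $S$ grows at most linearly. Since $\mathbf x^T\mathbf w\ne0$ almost surely, dominated convergence shows that $\mathbf F$ is continuous and equals $-\nabla J$ away from $\mathbf 0$. Local solutions exist there by Peano's theorem, and (4) still holds.

If $\mathbf w_k\to\mathbf 0$ and $\mathbf w_k/\|\mathbf w_k\|\to\mathbf u$, then $\mathbf x^T\mathbf u\neq0$ almost surely, so (4) and Fatou's lemma give $\mathbf w_k^T\mathbf F(\mathbf w_k)/\|\mathbf w_k\|^2\to\infty$. Hence $\mathbf w^T\mathbf F(\mathbf w)>0$ on some punctured ball $0<\|\mathbf w\|\le\rho$, and so $\|\mathbf w(t)\|\ge\min(\|\mathbf w(0)\|,\rho)$.

The constant $K$ of Lemma 1 still exists, by C2 and because $S$ is bounded on bounded sets. The solution therefore stays, for all $t\ge0$, in a compact set that omits $\mathbf 0$, and the rest of the proof of Lemma 1 applies. Its limit points are stationary, so they have norm greater than $\rho$. This also proves instability. □

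## 6 Discussion

The proof of Theorem 1 consists of the identity (3), the energy argument of Lemma 1, and the inequality (5). No fixed points are counted, and the boundary case $\lambda_1=c/s$ needs no separate treatment.

It is also more economical than a repair of [11] by standard tools. Such a repair would minimize $J$ to find a nonzero stationary point, linearize to prove instability, and invoke the center-stable manifold theorem, as in [7], to handle almost every initial value. Here all three conclusions follow from (5) and Lemma 1.

Like the theorem of [11], our results concern the averaged rule (2). Passing to the stochastic rule (1) is a matter of averaging theory [5]. The words "almost every" in Theorem 1 cannot be dropped, since a solution starting at $\mathbf 0$ stays there. Above the threshold we do not claim that a solution has only one limit point. Nor do we claim that it aligns with the first principal component, which [11] suggests only for special distributions.
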